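# Sharp Convergence Conditions for a Closed-loop Regularized Newton Method with Anisotropic Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dynamics $v\in A(x)$, $G(x,v)\dot x+\dot v+v=0$, where $A$ is a maximal monotone operator with a zero, in a Hilbert space of dimension at least three. Let $G=\alpha(N(v))$, where $N$ is an equivalent norm and both $\alpha(r)$ and $r/\alpha(r)$ are nondecreasing. We prove that all trajectories converge weakly, for all such $A$, if and only if $1/\alpha$ is integrable at $0$ or $N$ is a multiple of the Hilbert norm. Among the $C^2$ feedbacks that are homogeneous of degree one in $v$ and satisfy the usual well-posedness assumptions, we also determine those with this convergence property. In both classifications, every failure occurs on a bounded trajectory for the gradient of a coercive convex $C^\infty$ function.

## 1 Introduction

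The continuous Newton method may fail to converge even for a smooth coercive convex function [1]. Attouch and Svaiter [2] stabilized it, for general maximal monotone operators, by a Levenberg-Marquardt term with a time-dependent coefficient. Attouch, Redont and Svaiter [3] then let this coefficient be a feedback of the state. Their existence theory allows a general function of the position and the residual. Their convergence theory concerns functions of the Hilbert norm of the residual, the model being its power of exponent $\gamma<1$.

We ask how far the convergence theory extends to other feedbacks. For instance, measuring the residual in an equivalent norm only changes a scalar coefficient by a bounded factor, and looks harmless. We show that it is harmless for $\gamma<1$. For $\gamma=1$, in dimension at least three, it destroys convergence unless the new norm is a multiple of the Hilbert norm. We locate the exact threshold between these two cases, and we classify the convergent smooth feedbacks of degree one.

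## 2 Preliminaries: Framework and Main Results

Throughout, $H$ is a real Hilbert space with norm $\|\cdot\|$, and $A:H\rightrightarrows H$ is maximal monotone with $S=A^{-1}(0)\neq\emptyset$. The system under study is
$$v(t)\in A(x(t)),\qquad G(x(t),v(t))\,\dot x(t)+\dot v(t)+v(t)=0. \tag{1}$$
We call $G:H\times(H\setminus\{0\})\to\,]0,\infty[$ *admissible* if, for each $B>1$, it is Lipschitz continuous on $\{\|x\|\le B,\ 1/B\le\|v\|\le B\}$ and bounded away from $0$ on $\{\|v\|\ge 1/B\}$. For admissible $G$, each initial datum $v_0\in A(x_0)$, $v_0\ne0$, gives a unique locally absolutely continuous solution on $[0,\infty[$, which we call a *trajectory*. It is locally Lipschitz continuous and satisfies
$$\|v(t)\|\ge e^{-t}\|v_0\|; \tag{2}$$
see [3, Proposition 3.1 and Theorem 4.1].

**Definition 2.1** An admissible $G$ is *stabilizing* if, for every $A$ as above and every trajectory, $x(t)$ converges weakly to a point of $S$. It is *oscillating* if there is a coercive convex $f\in C^\infty(H)$, with bounded derivatives of every positive order, such that for $A=\nabla f$ some trajectory is bounded, lies in a three-dimensional affine subspace, and has no limit.

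An oscillating feedback is not stabilizing. By [3, Theorem 5.1], $G=\alpha(\|v\|)$ is stabilizing when it is admissible, $\alpha$ is $C^1$ and bounded near $0$, and $\limsup_{r\to0}r\alpha'(r)/\alpha(r)<1$. (In [3] the argument of $\alpha$ is $\|v\|^2$.) The decisive condition here will be
$$\int_0^1\frac{dr}{\alpha(r)}<\infty. \tag{3}$$

The paper proceeds as follows.

1) In Section 3 we prove convergence for feedbacks $G(x,v)\ge\alpha(\|v\|)$, with $\alpha$ nondecreasing and satisfying (3), under a boundedness condition and a Lipschitz condition on $\log G$.

2) Section 4 contains the main construction, which gives a criterion for a feedback to be oscillating.

3) In Section 5 we take $G=\alpha(N(v))$, with $\alpha(r)$ and $r/\alpha(r)$ nondecreasing. If $\dim H\ge3$, condition (3) is necessary and sufficient for *every* equivalent norm $N$ that is not a multiple of $\|\cdot\|$. In the plane, by contrast, every norm is a stabilizing feedback.

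4) In Section 6 we take $\dim H\geq3$ and $G$ admissible, $C^2$ and homogeneous of degree one in $v$. Such a feedback is stabilizing exactly when $G\nabla_vG-\nabla_xG$ is everywhere collinear with $v$.

5) The closest later works known to us are the following. The closed-loop systems of Attouch, Marques Alves and Svaiter [4] and of Lin and Jordan [5] correspond to coefficients proportional to $\|v\|^{1/2}$ and $\|v\|^{1-1/p}$, again with the Hilbert norm. Attouch and Baillon [6] gave an open-loop trajectory that converges weakly but not strongly, and conditions for strong convergence. The example of Bolte and Pauwels [1] concerns the unregularized flow. The coefficient $\|\nabla f\|$ is that of Polyak's discrete method [7]. Our convergence proofs build on the Liapunov analysis of [2]. The loops in our counterexamples are classical lacunary sums, of the kind that limit Young's integration theory [8], and the idea that small fast loops produce a drift through their area is familiar from rough path theory [9].

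We use two standard facts, both recalled in [4]. The first is Opial's lemma: if $\|x(t)-\bar x\|$ has a limit for every $\bar x\in S$ and all weak sequential cluster points of $x$ lie in $S$, then $x(t)$ converges weakly to a point of $S$. The second is that $(I+\mu A)^{-1}z$ converges strongly to the projection of $z$ on $S$ as $\mu\to\infty$.

## 3 Convergence Properties for a General Feedback

### 3.1 Polar Form of the Dynamics

Along a trajectory set
$$\lambda=G(x,v),\quad r=\|v\|,\quad u=v/r,\quad q=-\dot r/r,\quad \rho=r/\lambda .$$
Differential relations are understood almost everywhere. By (1),
$$\dot v=r(\dot u-qu),\qquad \dot x=-\rho\,(\dot u+(1-q)u). \tag{4}$$
Monotonicity gives $\langle\dot x,\dot v\rangle\ge0$. Since $\dot u\perp u$, it follows that
$$\|\dot u\|^2\le q(1-q),\qquad 0\le q\le1,\qquad \|\dot v\|\le r\sqrt q,\qquad \|\dot x\|\le\rho. \tag{5}$$
As in [2], put $z=x+v/\lambda=x+\rho u$, so that $x=(I+\lambda^{-1}A)^{-1}z$. Then
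$$\dot z=-\beta u,\qquad \beta=\rho(1-q)-\dot\rho=\rho\,(1+\dot\lambda/\lambda). \tag{6}$$
For $\bar x\in S$ we have $\langle u,x-\bar x\rangle\ge0$, and therefore
$$\frac12\frac{d}{dt}\|z-\bar x\|^2=-\beta\langle u,z-\bar x\rangle,\qquad \rho\le\langle u,z-\bar x\rangle\le\|z-\bar x\|. \tag{7}$$

**Lemma 3.1** a) *If $\beta^-=\max(-\beta,0)$ is integrable, $v\to0$ and $\rho\to0$, then $x$ converges weakly to a point of $S$.*

b) *If $\beta\ge0$, then $x$ and $\rho$ are bounded. If moreover $\inf\rho>0$, then $x$ converges strongly to a point of $S$ and $\|v(t)\|=O(e^{-t})$.*

*Proof* a) By (7), $\frac d{dt}\|z-\bar x\|\le\beta^-$. So $\|z-\bar x\|$ has a limit, and so does $\|x-\bar x\|$. Weak cluster points of $x$ lie in $S$, because $v\to0$ strongly and $A$ is maximal monotone. Opial's lemma applies.

b) By (7), $\|z-\bar x\|$ is nonincreasing, and it dominates both $\rho$ and $\|x-\bar x\|$. If $\inf\rho>0$, then (7) also gives $\beta\in L^1$. By (6), $z$ has a strong limit $z_\infty$ and $t+\log\lambda$ has a finite limit. Thus $r=\lambda\rho=O(e^{-t})$. Finally,
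$$\|x-(I+\lambda^{-1}A)^{-1}z_\infty\|\le\|z-z_\infty\|\to0,$$
so $x$ tends to the projection of $z_\infty$ on $S$. ∎

### 3.2 An Integral Condition

**Theorem 3.1** *Let $G$ be admissible and bounded on $H\times\{1/B\le\|v\|\le B\}$ for each $B>1$.*

a) *Along every trajectory, $v(t)\to0$.*

b) *Suppose also that, for some $L$ and all arguments,*
$$|\log G(x,v)-\log G(y,w)|\le L\Big(\|x-y\|+\frac{\|v-w\|}{\min(\|v\|,\|w\|)}\Big), \tag{8}$$
*and that $G(x,v)\ge\alpha(\|v\|)$ for a positive nondecreasing $\alpha$ satisfying (3). Then $G$ is stabilizing.*

*Proof* a) Suppose that the nonincreasing function $r$ has a positive limit. Then $q\in L^1$, and $\rho$ stays in an interval $[\rho_0,\rho_1]\subset\,]0,\infty[$. By (5), $\dot u\in L^2$, so $\int_0^t\|\dot u\|=o(\sqrt t)$.

Fix $\bar x\in S$ and let $h=\langle u,x-\bar x\rangle\ge0$. By (4), $\langle\dot x,x-\bar x\rangle\le\rho_1\|\dot u\|\|x-\bar x\|$, whence $\|x(t)-\bar x\|=o(\sqrt t)$. Integrating $\dot h=\langle\dot u,x-\bar x\rangle-\rho(1-q)$ now gives $h(t)\le o(t)-\rho_0t$, a contradiction.

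b) We have $\rho\le r/\alpha(r)\le\int_0^r ds/\alpha(s)\to0$. Once $L\rho\le1/2$, relations (5), (6) and (8) give
$$\beta\ge\rho\,(1-L\rho-L\sqrt q)\ge-\tfrac12L^2\rho q .$$
Moreover
$$\int_0^\infty\rho q\,dt\le\int_0^\infty\frac{-\dot r}{\alpha(r)}\,dt=\int_0^{r(0)}\frac{ds}{\alpha(s)}<\infty .$$
We conclude by Lemma 3.1 a). ∎

## 4 Construction of Oscillating Trajectories

The idea is the following. By (4), turning $u$ moves $x$ by $-\rho\,du$. If $\rho$ varies during a small loop of $u$, then $x$ drifts sideways in proportion to the enclosed area. To fit a convex function to this motion, we make $x$ descend along $-u$ by an amount that dominates the squared increments of $u$. For a circle the drift and the descent are comparable. For a loop with many scales the drift is much larger, so a finite total descent can pay for infinitely many sideways crossings.

### 4.1 A Convex Function with a Prescribed Trajectory

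Let $G$ be admissible and let $E$ be the span of orthonormal vectors $e_1,e_2,e_3\in H$. We write its points as $x=(\xi,y)\in\mathbb R^2\times\mathbb R$, and denote Euclidean norms by $|\cdot|$. Fix a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $]-\infty,0]$, $\chi=1$ on $[1,\infty[$ and $\chi'\le2$.

Given *slopes* $\theta_j\in\mathbb R^2$ with $|\theta_j|\le1/2$ and *widths* $w_j>0$, for $j\ge0$, put
$$v_j=2^{-j}(\theta_j,1),\qquad \nu_j=2\theta_j-\theta_{j+1},\qquad n_j=(\nu_j,1).$$
Thus $v_j-v_{j+1}=2^{-j-1}n_j$. On *step $j$*, that is, for $s\in[j,j+1]$, define
$$v(s)=v_j-\chi(s-j)\,2^{-j-1}n_j=:p(s)\,(\theta(s),1).$$
Here $p$ decreases from $2^{-j}$ to $2^{-j-1}$, and $\theta=\theta_j+\frac{\chi}{2-\chi}(\theta_{j+1}-\theta_j)$. Hence
$$|\theta'|\le4|\theta_{j+1}-\theta_j|,\qquad|\theta-\nu_j|\le2|\theta_{j+1}-\theta_j|. \tag{9}$$
Define a continuous curve in $E$ by $x(0)=0$ and, on step $j$,
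$$x'=-\omega\,(\theta',0)-b\,(\theta,1),\qquad \omega=\frac{p}{G(x,v)},\qquad b=\frac{w_j-\omega\langle\nu_j,\theta'\rangle}{1+\langle\nu_j,\theta\rangle}. \tag{10}$$
The last denominator is at least $1/4$. On each step the right-hand side is bounded and locally Lipschitz in $x$, so the curve is well defined. The choice of $b$ gives $\langle n_j,x'\rangle=-w_j$ on step $j$.

A step with $\theta_j=\theta_{j+1}=0$ is called *vertical*. On such a step $n_j=e_3$ and $x'=-w_je_3$.

We call the curve *separated* on an interval $I$ if, for every step $[j,j+1]\subset I$ and every $s\in I$,
$$\langle n_j,x(s)-x(j)\rangle\ge0\ \text{ if }s\le j,\qquad\langle n_j,x(s)-x(j+1)\rangle\le0\ \text{ if }s\ge j+1. \tag{11}$$

**Lemma 4.1** *Suppose that the curve is bounded and separated on $[0,\infty[$, and that $w_j\ge c(j+1)^{-3}$ for some $c>0$. Then, after a change of time, $(x,v)$ is a trajectory of (1) for $A=\nabla f$, where $f\in C^\infty(H)$ is convex and coercive, with bounded derivatives of every positive order.*

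*Proof* Let $\varphi$ vanish on $]-\infty,-1]$ and satisfy $\varphi'(\sigma)=1-\chi(-\sigma)$. It is smooth, convex and nondecreasing. Take $B>\sup_s\|x(s)\|$ and set
$$f(\zeta)=\varphi(\|\zeta\|-B-1)+\sum_{j\ge0}2^{-j-1}w_j\,\varphi\Big(\frac{\langle n_j,\zeta-x(j)\rangle}{w_j}\Big).$$
The widths $w_j=\langle n_j,x(j)-x(j+1)\rangle$ are bounded, so the series converges. For $i\ge1$, the $i$-th derivative of its $j$-th term is $O(2^{-j}w_j^{1-i})$, uniformly on $H$, and these bounds are summable. Thus $f$ has the stated properties.

Let $\zeta=x(s)$ with $s\in[k,k+1]$. By (11), the value of $\varphi'$ in the $j$-th term is $0$ for $j<k$ and $1$ for $j>k$. For $j=k$ it is $1-\chi(s-k)$. Summing gives $\nabla f(x(s))=v(s)$.

By (10), $Gx'+v'+\tau v=0$ with $\tau=b/\omega-p'/p$. On step $j$, the scalar product with $n_j$ gives
$$\tau\,\langle n_j,v\rangle=Gw_j+2^{-j-1}\chi'(s-j)|n_j|^2 .$$
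Hence $\tau$ is positive and continuous on each closed step. In the time $t=\int_0^s\tau$, the pair $(x,v)$ solves (1). Since $v\to0$, inequality (2) forces $t\to\infty$ as $s\to\infty$. ∎

### 4.2 Loops with Large Area

**Lemma 4.2** *For every $M>0$ there is a closed polygon $\Gamma_0=0,\Gamma_1,\dots,\Gamma_m=0$ in $\mathbb R^2$, with $m\geq1$, such that $|\Gamma_i-\Gamma_j|^2\le|i-j|$ for all $i,j$ and the signed area $\Lambda$ is at least $Mm$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Let $m=4^J$ and $Z_j=\sum_{l=1}^J2^l\exp(2\pi\mathrm i\,j/4^l)$. For $d=|i-j|\ge1$, splitting the sum at $2^l=\sqrt d$ gives
$$|Z_i-Z_j|\le\sum_l2^l\min(2,\,2\pi d\,4^{-l})\le(4+4\pi)\sqrt d\le17\sqrt d .$$
By orthogonality of the characters of $\mathbb Z/m\mathbb Z$, the signed area of $Z$ is
$$\frac12\sum_{j=0}^{m-1}\operatorname{Im}(\overline{Z_j}Z_{j+1})=\frac m2\sum_{l=1}^J4^l\sin\frac{2\pi}{4^l}\ge2mJ .$$
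Take $\Gamma_j=(Z_j-Z_0)/17$ with $J$ large. ∎

Reversing the polygon changes the sign of $\Lambda$ and preserves the bound on its increments.

### 4.3 A Criterion for Oscillation

**Theorem 4.1** *Let $G$ be admissible, let $P:E\times\mathbb R^2\to\,]0,\infty[$, and let $(\varepsilon_k)$ be a bounded positive sequence. Assume that:*

(i) *either $P$ is $C^2$ and $\varepsilon_k\equiv1$, or $P$ is independent of $x$ and differentiable at $\theta=0$;*

(ii) *the vector $\kappa(x)=\nabla_\theta P(x,0)-P(x,0)\nabla_\xi P(x,0)$ is nonzero at $x=0$;*

(iii) *for all $m\in\mathbb N$ and $\delta>0$ we have $\sum_{k\in\mathcal K(m,\delta)}\varepsilon_k=\infty$, where $\mathcal K(m,\delta)$ is the set of $k\ge1$ such that*
$$\Big|\frac p{G(x,p(\theta,1))}-\varepsilon_kP(x,\theta)\Big|\le\delta\varepsilon_k\quad\text{for }x\in E,\ |\theta|\le\tfrac12,\ 2^{-k-m}\le p\le2^{-k}. \tag{12}$$

*Then $G$ is oscillating.*

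*Proof* The vector field $X=(\kappa_2,-\kappa_1,0)$ on $E$ is $C^1$ and nonzero at $0$. By the flow-box theorem there are a closed ball $U\subset E$, centered at $0$ and of diameter at most $1$, and a $C^1$ chart $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ defined near $U$, with
$$\Phi(0)=0,\qquad D\Phi\,X=(1,0,0).$$
Choose $\ell>0$ such that $\Phi(\operatorname{int}U)$ contains the closed ball of center $0$ and radius $3\ell$. Let $U'$ be the preimage of that ball. Put $K=20\max_UP(\cdot,0)$.

**a) Blocks.** Take a polygon from Lemma 4.2, with either orientation. For small $a>0$ and $k\in\mathcal K(m,a^2)$, put $w=K\varepsilon_ka^2$. The *block* of index $k$ occupies $[k-1,k+m+1]$. Its first and last steps are vertical, of width $6mw$. In between, we take
$$\theta_{k+i}=a\Gamma_i\quad(0\le i\le m),\qquad w_{k+i}=w\quad(0\le i<m).$$
Suppose $x(k-1)\in U'$, and write $x^*=x(k)$ and $P^*=P(x^*,0)$. The symbols $O$ and $o$ refer to $a\to0$ with the polygon fixed. They are uniform in $k$ and in the starting point.

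On $[k,k+m]$ we have $\theta,\theta',\nu_j=O(a)$. While $x\in U$, (10) and (12) give $\omega=O(\varepsilon_k)$, $b=O(\varepsilon_ka^2)$ and $x'=O(a)$. So, for small $a$, the block stays in $U$ and has diameter $O(a)$. Consequently $\omega=\varepsilon_k(P^*+O(a))$ and
$$\xi'=-\varepsilon_k\big(P^*\theta'+O(a^2)\big),\qquad y'=O(\varepsilon_ka^2)\qquad\text{on }[k,k+m]. \tag{13}$$
Thus $x-x^*=-\varepsilon_kP^*(\theta,0)+O(a^2)$. In both cases of (i), (12) now yields
$$\omega=\varepsilon_k\big(P^*+\langle\kappa(x^*),\theta\rangle+o(a)\big).$$
Over the loop, $\oint d\theta=0$ and $\oint\langle\kappa,\theta\rangle\,d\theta=a^2\Lambda(-\kappa_2,\kappa_1)$ for a constant vector $\kappa$. Integrating (10), we obtain
$$\xi(k+m)-\xi(k)=\varepsilon_ka^2\big(\Lambda\,(\kappa_2,-\kappa_1)(x^*)+o(1)\big). \tag{14}$$

**b) Separation within a block.** Let $s_0\in[k,k+m]$ be an integer, and let $n=(\nu,1)$ with $|\nu-\theta(s_0)|\le2a$. On a step $l$ contained in $[k,k+m]$, (13) gives
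$$\langle n,x'\rangle+w=\langle\nu-\nu_l,\xi'\rangle=\varepsilon_kP^*\langle\nu_l-\nu,\theta'\rangle+O(\varepsilon_ka^3).$$
By (9), $\langle\nu_l-\nu,\theta'\rangle$ differs by at most $16a^2$ from the derivative of $\frac12|\theta-\theta(s_0)|^2$. Also
$$|\theta(s)-\theta(s_0)|^2\le4a^2|s-s_0| .$$
Indeed, if $|s-s_0|\le1$ the increment is at most $\min(a,4a|s-s_0|)$. Otherwise $\theta(s)$ is a convex combination of two vertices whose indices are within $2|s-s_0|$ of $s_0$, and Lemma 4.2 applies.

Integrating, we find for $s\in[k,k+m]$ and small $a$ that
$$\big|\langle n,x(s)-x(s_0)\rangle+w(s-s_0)\big|\le\varepsilon_ka^2\big(18P^*+O(a)\big)|s-s_0|\le w|s-s_0|. \tag{15}$$
It is essential here that $K$ does not depend on the polygon.

By (15), $\langle n,x(s)-x(s_0)\rangle$ is nonnegative for $s\le s_0$ and nonpositive for $s\ge s_0$. For each step $j$ of the block, (9) allows us to apply this with $n=n_j$ and $s_0\in\{j,j+1\}\cap[k,k+m]$. On the two outer steps, $\langle n_j,x\rangle$ decreases. Hence the block is separated.

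All the $\nu_j$ of the block satisfy $|\nu_j|\le\sigma:=3a\sqrt m$. On $[k,k+m]$, (15) with $\nu=0$ and $s_0=k$ gives $|y(s)-y(k)|\le2mw$, and (13) gives
$$|\xi(s)-\xi(k)|\le\varepsilon_k\big(P^*a\sqrt m+O(a^2)\big).$$
So $|\langle n,x(s)-x^*\rangle|\le3mw$ on $[k,k+m]$ for every $n=(\nu,1)$ with $|\nu|\le\sigma$. Since the outer steps have width $6mw$, each such $n$ satisfies, throughout the block,
$$\langle n,x(\text{end})\rangle\le\langle n,x(s)\rangle\le\langle n,x(\text{start})\rangle. \tag{16}$$
A single vertical step also has property (16).

**c) Displacement of a block.** Put $d_k=\varepsilon_ka^2|\Lambda|$. The vertical displacement of the block is at most $14mw\le14Kd_k/M$ in absolute value. By (14), its total displacement is $d_k(\pm X(x^*)+e)$, where the sign is that of $\Lambda$ and $|e|\le14K/M+o(1)$.

Given $\eta>0$, choose first $M$ large and then $a$ small. Since $D\Phi$ is uniformly continuous on $U$, we can ensure that $\sigma\le\eta$, and that every block starting in $U'$ satisfies b), has diameter at most $\eta$, and obeys
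$$\big|\Phi(x(\text{end}))-\Phi(x(\text{start}))\mp d_k(1,0,0)\big|\le\eta d_k. \tag{17}$$

Discard from $\mathcal K(m,a^2)$ the indices with $K\varepsilon_ka^2<k^{-3}$. They contribute a finite amount to $\sum\varepsilon_k$. By (iii), the remaining indices in some residue class modulo $m+2$ still satisfy $\sum d_k=\infty$. We call these indices *available*. Their blocks do not overlap, and their widths satisfy $w_j\ge(j+1)^{-3}$.

**d) Assembling the curve.** Fix a small $c\in\,]0,1/2]$. We build the curve in consecutive stages $i=1,2,\dots$. Stage $i$ uses the blocks of c) for $\eta_i=c2^{-i}$, oriented so that $\Lambda$ has the sign $(-1)^i$. With $j$ denoting the index of the current step, the stage is defined as follows.

- It begins with a vertical step of width $\eta_i+c(j+1)^{-3}$.
- It runs through the available blocks lying ahead. The gaps are filled with vertical steps of width $c(j+1)^{-3}$.
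- As soon as $(-1)^i\Phi_1(x)\ge\ell$ at the end of a block, it finishes with a vertical step of width $\eta_i+c(j+1)^{-3}$.

The vertical steps outside the blocks have total width at most $4c$. Let $C$ denote constants depending only on $\Phi$ and $\ell$. As long as the curve stays in $U'$, the first component of (17) shows that the $d_k$ used in one stage have sum at most $C$. The other components and the stopping rule then give
$$|\Phi_2(x)|+|\Phi_3(x)|\le Cc,\qquad|\Phi_1(x)|\le\ell+Cc .$$
For small $c$ these bounds imply $|\Phi(x)|<2\ell$. Each block or vertical step has diameter at most $2c$, so by induction the curve never leaves $U'$.

Each stage ends, because the available $d_k$ have infinite sum. Thus $\Phi_1(x)$ takes values $\ge\ell$ and values $\le-\ell$ at arbitrarily late times, and $x$ has no limit.

**e) Global separation.** Every block and every vertical step satisfies (16) for $n=e_3$, and for all the $n_j$ of its own stage. Together with b), this shows that each stage is separated. It also shows that (11) holds on $[0,\infty[$ whenever $n_j=e_3$.

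Now let step $j$ belong to stage $i$, with $n_j\ne e_3$, and let $[l,l+1]$ be the last step of that stage. For $s\ge l+1$ we have $y(s)\le y(l)-\eta_i$ and $|\xi(s)-\xi(l)|\le1$. Since $|\nu_j|\le\eta_i$,
$$\langle n_j,x(s)\rangle\le\langle n_j,x(l)\rangle\le\langle n_j,x(j+1)\rangle .$$
The first step of the stage handles earlier times in the same way. The curve is therefore separated on $[0,\infty[$, and Lemma 4.1 completes the proof. ∎

## 5 Feedback through a Norm of the Residual

### 5.1 The Exact Condition in Dimension at Least Three

**Theorem 5.1** *Let $\dim H\ge3$ and let $N$ be an equivalent norm on $H$. Let $\alpha:\,]0,\infty[\,\to\,]0,\infty[$ be such that $\alpha(r)$ and $r/\alpha(r)$ are nondecreasing. Then $G=\alpha(N(v))$ is stabilizing if and only if*
$$\int_0^1\frac{dr}{\alpha(r)}<\infty\qquad\text{or}\qquad N\text{ is a multiple of }\|\cdot\| .$$
*In all other cases $G$ is oscillating.*

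*Proof* The assumptions give $|\log\alpha(r)-\log\alpha(r')|\le|\log r-\log r'|$. Hence $G$ is admissible and satisfies (8) and the boundedness assumption of Theorem 3.1. Also $G\ge\alpha(c\|v\|)$ for some $c>0$. So $v\to0$ along every trajectory, and $G$ is stabilizing when (3) holds.

If $N=c\|\cdot\|$, then $\rho=r/\alpha(cr)$ is nonincreasing in time, and $\beta\ge0$ by (6). Lemma 3.1 applies, through a) if $\rho\to0$ and through b) otherwise.

Suppose now that both conditions fail. Choose a three-dimensional subspace $E$ on whose Euclidean unit sphere $N$ is not constant. A Lipschitz function on this sphere is differentiable almost everywhere, and is constant if its gradient vanishes almost everywhere. So there is a unit vector $e_3\in E$ at which $N|_E$ is differentiable with nonzero tangential gradient. Complete it to an orthonormal basis of $E$. Then $P(\theta)=1/N(\theta,1)$ satisfies (i) and (ii) of Theorem 4.1.

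Put $\varepsilon(r)=r/\alpha(r)$ and $\varepsilon_k=\varepsilon(2^{-k})$. This sequence is nonincreasing, and $\sum_{k\geq1}\varepsilon_k=\infty$ because (3) fails. Choose an integer $h$ with $2^{-h}\le N(\theta,1)\le2^h$ for $|\theta|\le1/2$. Since
$$\frac{p}{G(x,p(\theta,1))}=\varepsilon\big(pN(\theta,1)\big)P(\theta),$$
the left-hand side of (12) is at most $\Delta_k=2^h(\varepsilon_{k-h}-\varepsilon_{k+m+h})$. By telescoping, $\sum\Delta_k<\infty$. Every $k\notin\mathcal K(m,\delta)$ satisfies $\varepsilon_k<\Delta_k/\delta$, so (iii) holds. Hence $G$ is oscillating. ∎

For the model example of [3] and its logarithmic refinement, this reads as follows.

**Corollary 5.1** *Let $\dim H\ge3$ and let $N$ be an equivalent norm that is not a multiple of $\|\cdot\|$.*

a) *For $0<\gamma\le1$, the feedback $N(v)^\gamma$ is stabilizing if and only if $\gamma<1$.*

b) *For $\delta>0$, the feedback $N(v)\log^\delta\!\big(e^\delta+1/N(v)\big)$ is stabilizing if and only if $\delta>1$.*

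For example, let $1\le p\le\infty$. In $\mathbb R^3$, the trajectories of
$$\dot x=-\big(\nabla^2f(x)+\|\nabla f(x)\|_p\,I\big)^{-1}\nabla f(x)$$
converge for all coercive convex $C^\infty$ functions $f$ if and only if $p=2$.

**Remark 5.1** The theorem also applies to a fixed scaling of the regularization term. Let $D$ be a symmetric positive definite matrix of size at least three, and consider $\|v\|D\dot x+\dot v+v=0$. This is (1) for the operator $D^{-1}A$, the scalar product $\langle D\cdot,\cdot\rangle$ and the feedback $N=\|D\cdot\|$. It is therefore stabilizing if and only if $D$ is a multiple of the identity.

### 5.2 The Planar Case

The restriction on the dimension cannot be removed.

**Proposition 5.1** *If $H=\mathbb R^2$, then $G=N(v)$ is stabilizing for every norm $N$.*

*Proof* Let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $g(\vartheta)=1/N(e(\vartheta))$, so that $g$ is $\pi$-periodic. Define a map on the unit circle by
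$$Q(e(\vartheta))=\frac12\int_{\vartheta-\pi}^{\vartheta}g(\psi)\,e'(\psi)\,d\psi .$$
Its derivative in $\vartheta$ is $g(\vartheta)e'(\vartheta)$. Since $\langle e'(\psi),e(\vartheta)\rangle=\sin(\vartheta-\psi)$, we have $\langle Q(u),u\rangle\ge\min g$. For $u_i=e(\vartheta_i)$ with $0<\vartheta_2-\vartheta_1\le\pi$,
$$\langle Q(u_2)-Q(u_1),u_2-u_1\rangle=\int_{\vartheta_1}^{\vartheta_2}g(\psi)\big(\sin(\vartheta_2-\psi)+\sin(\psi-\vartheta_1)\big)d\psi>0. \tag{18}$$

By (4), $\zeta=x+Q(u)$ satisfies $\dot\zeta=-\rho(1-q)u$. Hence, for $\bar x\in S$,
$$\frac12\frac d{dt}\|\zeta-\bar x\|^2\le-(\min g)^2(1-q).$$
So $1-q\in L^1$. It follows that $v\to0$, that $\zeta$ has a limit $\zeta_\infty$, and that $x$ is bounded.

Let $(x_1,u_1)$ and $(x_2,u_2)$ be cluster points of $(x,u)$. Then $x_i\in S$, $x_i+Q(u_i)=\zeta_\infty$, and $\langle u_i,x_i-\bar x\rangle\ge0$ for all $\bar x\in S$. Thus
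$$0\le\langle u_2-u_1,x_2-x_1\rangle=-\langle u_2-u_1,Q(u_2)-Q(u_1)\rangle .$$
By (18), $u_1=u_2$, and so $x_1=x_2$. ∎

## 6 State-dependent Feedbacks of Degree One

We now allow dependence on $x$. The stabilizing feedbacks turn out to obey a trust-region rule: the distance from $z$ to its resolvent $x$ is a prescribed function of $z$ alone.

**Theorem 6.1** *Let $\dim H\ge3$. Let $G$ be admissible and $C^2$, with $G(x,sv)=sG(x,v)$ for all $s>0$. The following are equivalent:*

a) *$G$ is stabilizing;*

b) *$G$ is not oscillating;*

c) *$G\nabla_vG-\nabla_xG$ is a multiple of $v$ at every $(x,v)$;*

d) *there is a nonexpansive function $R:H\to\,]0,\infty[$ such that*
$$\frac{\|v\|}{G(x,v)}=R\Big(x+\frac v{G(x,v)}\Big)\quad\text{for all }(x,v);$$

e) *for every $A$ with $S\ne\emptyset$ and every trajectory, $x(t)$ converges strongly to a point of $S$ and $\|v(t)\|=O(e^{-t})$.*

*Proof* The implications e) ⇒ a) ⇒ b) are immediate.

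b) ⇒ c). Suppose that c) fails. After a translation, and by homogeneity, there are orthonormal vectors $e_1,e_3$ with $\langle G\nabla_vG-\nabla_xG,e_1\rangle\ne0$ at $(0,e_3)$. Choose a unit vector $e_2$ orthogonal to both. Take $\varepsilon_k=1$ and $P(x,\theta)=1/G(x,(\theta,1))$. The left-hand side of (12) vanishes, and
$$\kappa_1(0)=-G^{-3}\langle G\nabla_vG-\nabla_xG,e_1\rangle\ne0 .$$
By Theorem 4.1, $G$ is oscillating.

c) ⇒ d). For a unit vector $u$ and $(z,\sigma)\in H\times\mathbb R$, put
$$F_u(z,\sigma)=\frac1{G(z-\sigma u,u)}-\sigma .$$
Let $u(s)$ be a $C^1$ path on the unit sphere, and solve $x'=-u'/G(x,u)$. The solution exists along the whole path, by admissibility. By c), $G(x,u)$ is constant along it, and hence so is $x+u/G(x,u)$. Therefore, if $F_u(z,\sigma)$ vanishes for one $u$, it vanishes for all $u$. Since the sphere is connected, the sign of $F_u(z,\sigma)$ does not depend on $u$.

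We also have $F_u(z+tu,\sigma+t)=F_u(z,\sigma)-t$. So adding a vector $(tu,t)$ with $t>0$ turns a nonpositive sign into a negative one. Every $(\zeta,T)$ with $T>0$ and $\|\zeta\|\le T$ is a sum of one or two such vectors. It follows that two zeros $(z,\sigma)$ and $(z',\sigma')$ with $\sigma'>\sigma$ satisfy $\sigma'-\sigma<\|z'-z\|$.

For each $z$, the function $F_u(z,\cdot)$ is positive for $\sigma\le0$ and negative for large $\sigma$. The common zero set is thus the graph of a positive nonexpansive function $R$ on $H$. It contains every point $(x+u/G(x,u),\,1/G(x,u))$, which gives d) by homogeneity.

d) ⇒ e). Along a trajectory $\rho=R(z)$, so $|\dot\rho|\le\|\dot z\|=|\beta|$. Suppose that $\beta<0$ at a time where (4)–(6) hold. Then $\dot\rho=\rho(1-q)+|\beta|$, which forces $q=1$. By (4) and (5), $\dot u=\dot x=0$. Since $\rho=1/G(x,u)$, we get $\dot\rho=0$ and so $\beta=0$, a contradiction.

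Thus $\beta\ge0$, and $x$ is bounded by Lemma 3.1 b). By admissibility $G(x,u)$ is then bounded, that is, $\inf\rho>0$. The same lemma gives e). ∎

**Corollary 6.1** *Let $\dim H\ge3$, and let $g\in C^2(H)$ be Lipschitz on bounded sets with $\inf g>0$. Then $G=g(x)\|v\|$ is oscillating unless $g$ is constant.*

*Proof* Here $G\nabla_vG-\nabla_xG=g^2v-\|v\|\nabla g$. This is a multiple of $v$ for every $v$ only if $\nabla g=0$. ∎

**Remark 6.1** Stabilizing feedbacks of degree one that depend on $x$ do exist. Let $R$ be $C^2$, bounded between two positive constants, with Lipschitz constant less than $1$. By the contraction principle and the implicit function theorem, the equation $\rho=R(x+\rho u)$ has a unique solution $\rho(x,u)$, which is Lipschitz and $C^2$. Then $G(x,v)=\|v\|/\rho(x,v/\|v\|)$ is admissible and satisfies d).

## 7 Conclusion

a) In dimension at least three, the range $0<\gamma<1$ of [3] survives any equivalent change of the norm in the feedback, and the endpoint $\gamma=1$ survives only multiplication by a constant. For the laws $\alpha$ of Theorem 5.1, the exact boundary is (3). We have not treated laws outside this class, nor position-dependent feedbacks of degree one that are merely Lipschitz.

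b) Each counterexample supplies one nonconvergent trajectory. We do not know whether the same failure can occur for an open set of initial points, and we make no claim about the discrete algorithms.
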